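\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Uniqueness theorems for the three-dimensional geometry of a
Hodgkin--Huxley cell from one voltage recording}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cable equation retains only part of the geometry of a neuron. For
example, it does not see the curvature or the torsion of a cable of constant
radius. We study the three-dimensional model that it approximates, for a cell
with a smooth connected membrane and known Hodgkin--Huxley kinetics,
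capacitance, resistivities and uniform leak. One electrode injects a fixed
on--off current, whose switching times accumulate at zero, and records the
voltage. For an intracellular electrode and an isopotential bath, we prove
that this single recording, on an arbitrarily short time interval, determines
the shape of the cell, the position of the electrode and the distributions of
the voltage-gated channels, up to one isometry of space. The channels may
occupy an arbitrarily small patch, the rest of the cell being passive. If
every channel is present everywhere, an unknown nonuniform leak is determined
as well. For an extracellular electrode in a conducting bath we prove the same
uniqueness of shape, position and channels, provided that the membrane and the
channel densities are real analytic and the two resistivities differ. The
results concern exact data, and no stability estimate is claimed.
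\end{abstract}

\maketitle

\section{Introduction}

The electrical behaviour of a neuron depends on its shape. Branching, tapering
and the swellings that accompany injury and disease all modify the signals
carried by dendrites and axons \cite{rall,vetter,maia}. These effects are
usually studied with cable theory. L\'opez-S\'anchez and Romero \cite{lr}
considered a tube built on the Frenet--Serret frame of a space curve with arc
length $s$, and obtained
\begin{equation}
c_M\frac{\partial V}{\partial t}
=\frac{1}{r_L\,p(s)}\frac{\partial}{\partial s}
\left(a(s)\frac{\partial V}{\partial s}\right)-i_{ion}. \label{cable}
\end{equation}
Here $V$ is the membrane potential, $c_M$ the specific capacitance, $r_L$ the
resistivity of the cytoplasm and $i_{ion}$ the ionic current density. The
geometry enters only through the cross-sectional area $a(s)$ and the membrane
area per unit length $p(s)$. They found that curvature and torsion drop out
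for a constant circular cross-section, and suggested that an active cable of
this kind also behaves like a straight one. Cable theory loses other geometric
information too. Passive trees can be replaced by equivalent unbranched cables
\cite{rall,whitehead}, and so can some active trees \cite{ohme}. It is natural
to ask how much of this loss belongs to the cell and how much to the
one-dimensional approximation.

Inverse problems for linear cable equations on trees have been solved with
measurements at the ends of the branches \cite{avdonin}. In higher dimensions,
the time constants of a passive cell are given by its Steklov spectrum, and
there are noncongruent plane domains with the same Steklov spectrum \cite{hu}.
On the other hand, since the work of Kurylev, Lassas and Uhlmann \cite{klu} it
is known that a nonlinearity can help to recover geometry. The closest earlier
results that we know are those of Tzou \cite{tzou}, who recovered a Riemannian
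manifold from nonlinear waves observed at one point, and of Salo and Tzou
\cite{salo}, who recovered a coefficient of a semilinear elliptic equation
from observations at one point. In both works the sources range over all
small, sufficiently regular functions supported in an open set. Recently, Chen
and Wang \cite{chen} reconstructed a drum from its spectrum together with the
coupling coefficients of all its modes. An electrode supplies much less: one
scalar input and one scalar output.

In this paper we show that, in the three-dimensional model of an excitable
cell, this is enough. We assume that the membrane is smooth and connected, and
that the channel kinetics, the capacitance, the resistivities and a uniform
leak are known. For an intracellular electrode and an isopotential bath, the
exact response to one fixed current determines the cell, the position of the
electrode and the densities of the voltage-gated channels, up to an isometry
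(Theorem~\ref{th:in}). There is no genericity condition and no exception for
symmetric cells, and the initial state need not be known. An arbitrarily small
excitable patch suffices, so passive dendrites are determined together with
their spines, swellings and bends. For real analytic cells the same uniqueness
holds with an extracellular electrode, in a bath whose resistivity differs
from that of the cytoplasm (Theorem~\ref{th:out}).

Several ideas in the proof come from other settings. We use the expansion of an
output in iterated integrals \cite{fliess} and the notion of a universal input
\cite{sussmann}. Lie brackets are used to produce new control directions in
\cite{agrachev}, and are combined with polynomial approximation in
\cite{khaneja}. The identification of finite nonlinear networks from their
response was studied in \cite{albertini}, and function algebras invariant
under a Laplacian in \cite{mendes}. The recovery of boundary geometry from the
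symbol of the Dirichlet-to-Neumann operator goes back to \cite{lee}. Here the
gating variables generate an algebra of functions on the membrane. This
algebra determines a piece of the surface even when it does not separate
points, and unique continuation determines the rest.

The paper is arranged as follows. Section~\ref{se:geo} collects the geometry,
and Section~\ref{se:eq} gives the model and the two theorems.
Section~\ref{se:gen} obtains general properties of the recording.
Sections~\ref{se:loc} and \ref{se:glob} recover the local and the global
shape. Section~\ref{se:circ} returns to cables of circular cross-section, and
Section~\ref{se:sum} is a summary.

\section{Cell geometry}\label{se:geo}

The cytoplasm is a bounded domain $\Omega\subset\R^3$. Its boundary $\Gamma$,
the membrane, is a connected $C^\infty$ surface of any genus. We write $\nu$
for the outward unit normal and $\II(u,u')=d\nu(u)\cdot u'$ for the second
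fundamental form.

For $f\in C^\infty(\Gamma)$, let $\Lambda f$ be the derivative along $\nu$ of
the harmonic extension of $f$ to $\Omega$. Let $\Lambda_e f$ be the derivative
along $-\nu$ of its harmonic extension to the exterior, vanishing at infinity.
Both operators are self-adjoint. The first is nonnegative and its kernel
consists of the constants, while the second is positive definite. They are
classical pseudodifferential operators, and modulo operators of order $-1$
\begin{equation}
\Lambda=\sqrt{-\Delta_\Gamma}+B,\qquad
\Lambda_e=\sqrt{-\Delta_\Gamma}-B. \label{dn}
\end{equation}
Here $B$ has order zero and principal symbol $-\frac12\II(\hat T,\hat T)$,
where $\hat T$ is a unit tangent vector annihilated by the covector $\xi$; see
\cite{taylor} (Chap.~12, Prop.~C.1) or \cite{ps} (Eq.~(4.1.2)). This formula
is local, and the sign changes for $\Lambda_e$ because the normal is reversed.

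Now let $b\in C^\infty(\Gamma)$ be real. Where $db\neq0$, put
\[
n_b=\frac{\nabla b}{|\nabla b|},\qquad \mu_b=\operatorname{div}n_b,\qquad
k_b=\II(\hat T,\hat T),
\]
with $\hat T$ a unit tangent to the level curve of $b$. Thus $\mu_b$ and $k_b$
are the geodesic and normal curvatures of that curve. Suppose that $db\ne0$ on
the support of a smooth function $c$. By the standard expansion of a
pseudodifferential operator on an oscillating function (\cite{taylor2},
Chap.~VIII), there is a complete expansion in $C^\infty$ as
$\lambda\to+\infty$, which begins
\[
e^{-i\lambda b}\sqrt{-\Delta_\Gamma}\,(ce^{i\lambda b})
=\lambda|\nabla b|\,c-i\,n_b\cdot\nabla c+\vartheta c+O(\lambda^{-1}),
\]
with $\vartheta$ independent of $c$. Applying it twice and comparing with
$-\Delta_\Gamma$ gives $\vartheta=-i\mu_b/2$. Hence, at any point near which
$c=1$,
\begin{equation}
\begin{aligned}
e^{-i\lambda b}\sqrt{-\Delta_\Gamma}\,(ce^{i\lambda b})
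 &=\lambda|\nabla b|-\tfrac i2\mu_b+O(\lambda^{-1}),\\
e^{-i\lambda b}B(ce^{i\lambda b})&=-\tfrac12k_b+O(\lambda^{-1}).
\end{aligned}\label{wkb}
\end{equation}

\section{Membrane equation}\label{se:eq}

\subsection{Ionic current}

We choose units with $c_M=1$. The membrane potential $v(x,t)$ and the gating
variables $w=(w_1,\dots,w_d)$ satisfy on $\Gamma$
\begin{equation}
\partial_tv+g_0(v-E_0)+\sum_{l=1}^q g_lM_l(w)(v-E_l)=i_m,\qquad
\partial_tw_j=\alpha_j(v)(1-w_j)-\beta_j(v)w_j, \label{hh}
\end{equation}
where $i_m$ is the outward current density and the $E_l$ are constants. The
leak $g_0$ and the channel densities $g_1,\dots,g_q$ are smooth nonnegative
functions on $\Gamma$. By a \emph{cell} we mean $\Omega$ together with these
functions, and we always assume that $g_1,\dots,g_q$ are not all identically
zero. The gates are defined on all of $\Gamma$, although they have no effect
where their channel is absent.

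We put $\sigma_j=\alpha_j+\beta_j$ and make three assumptions on the kinetics.
\begin{itemize}
\item[(K1)] Each $M_l$ is a monomial of degree at least two, and each gate
occurs in exactly one of them.
\item[(K2)] The rates are real analytic on $\R$, the functions
$\alpha_j'',\beta_j''$ are linearly independent, and $\sigma_j'$ is not a
rational function.
\item[(K3)] For real $p,c$, the function $\sigma_i(pv+c)-\sigma_j(v)$ is
affine in $v$ only if $i=j$, $p=1$ and $c=0$.
\end{itemize}
The model of Hodgkin and Huxley \cite{hh} has $M_1=m^3h$, $M_2=n^4$ and
\begin{align*}
\alpha_m&=\frac{0.1(25-v)}{e^{(25-v)/10}-1},&
\alpha_h&=0.07e^{-v/20},&
\alpha_n&=\frac{0.01(10-v)}{e^{(10-v)/10}-1},\\
\beta_m&=4e^{-v/18},&
\beta_h&=\frac1{e^{(30-v)/10}+1},&
\beta_n&=0.125e^{-v/80}.
\end{align*}
It satisfies (K1). For each gate one rate is an exponential $c_je^{-v/s_j}$
and the other has infinitely many complex poles, so (K2) holds. To check (K3),
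notice that the rates with poles grow at most linearly on $\R$. If the
difference in (K3) is affine, the two exponentials must therefore cancel,
which gives $p=s_i/s_j$. The poles must cancel too. Their least distance from
the real axis is $20\pi$ for $m,n$ and $10\pi$ for $h$, so
$p\in\{\frac12,1,2\}$. Since the $s_j$ are $18$, $20$ and $80$, we get $i=j$
and $p=1$. The cancellation of the exponentials then gives $c=0$.

\subsection{Intracellular electrode}

Suppose that the bath is held at potential zero and that a current $I(t)$ is
injected at $x_0\in\Omega$, as in \cite{eisenberg}. The potential $\Phi$ of
the cytoplasm satisfies
\[
-\Delta\Phi=r_LI\delta_{x_0}\ \text{ in }\Omega,\qquad
\Phi=v,\quad i_m=-\partial_\nu\Phi/r_L\ \text{ on }\Gamma .
\]
Let $G$ be the Dirichlet Green function of $\Omega$ with pole $x_0$. Its
Poisson kernel $P=-\partial_\nu G$ is smooth and positive. With
$L=\Lambda/r_L$ we have
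\begin{equation}
i_m=-Lv+IP. \label{im}
\end{equation}
The electrode records the regular part of the potential at $x_0$, possibly
with the drop across a series resistance. Thus the \emph{recording} is
\begin{equation}
Y(t)=R_aI(t)+\int_\Gamma P\,v(\cdot,t)\,dA, \label{rec}
\end{equation}
where the constant $R_a$ need not be known.

\subsection{Extracellular electrode}

Now let the bath have resistivity $r_E>0$, as in the model of \cite{tveito},
and let $x_0\notin\overline\Omega$. The inner potential $\Phi_i$ is harmonic.
The outer one satisfies $-\Delta\Phi_e=r_EI\delta_{x_0}$ and vanishes at
infinity. On $\Gamma$,
\[
v=\Phi_i-\Phi_e,\qquad
i_m=-\partial_\nu\Phi_i/r_L=-\partial_\nu\Phi_e/r_E .
\]
If $P_e$ is the exterior Poisson kernel at $x_0$ and $f=\Phi_e|_\Gamma$, these
conditions read $r_Li_m=-\Lambda(v+f)$ and $\Lambda_ef=r_E(i_m+IP_e)$.
Eliminating $f$ gives (\ref{im}) again, with
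\[
K=r_L\Lambda_e+r_E\Lambda,\qquad
L=\Lambda_eK^{-1}\Lambda=\frac{\Lambda-r_E\Lambda K^{-1}\Lambda}{r_L},\qquad
P=-r_EL\Lambda_e^{-1}P_e .
\]
The operator $L$ is self-adjoint and its kernel consists of the constants. The
regular part of $\Phi_e$ at $x_0$ is $\int P_ef\,dA$ plus a multiple of $I$,
so the recording again has the form (\ref{rec}).

In this case $\int P\,dA=0$. Moreover, for a given $\Omega$ the function $P$
determines $x_0$. Indeed, if $x_0$ and $x_0'$ give the same $P$, then
$P_e-P_e'=c\Lambda_e1$ for a constant $c$. Integrating against $|x-y|^{-1}$
gives $|x_0-y|^{-1}-|x_0'-y|^{-1}=4\pi c$ for all $y\in\Omega$, and analytic
continuation in $y$ forces $x_0=x_0'$. The same argument with $P_e'$ replaced
by zero shows that $P\not\equiv0$.

\subsection{Test current and uniqueness}

In both models $L1=0$, and (\ref{dn}) gives, modulo order $-1$,
\begin{equation}
L=\frac{\sqrt{-\Delta_\Gamma}}{r_L+r_E}+\frac{r_L-r_E}{(r_L+r_E)^2}\,B,
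\label{symbol}
\end{equation}
where $r_E=0$ for the isopotential bath.

Let $J_1,J_2,\dots$ list the step functions $(0,1]\to\{0,1\}$ with finitely
many rational break points, each of them appearing infinitely often. Fix any
amplitude $I_0\neq0$ and put
\begin{equation}
I(t)=I_0\,J_k(k!\,t)\qquad\text{for }\ \frac1{(k+1)!}<t\le\frac1{k!}.
\label{input}
\end{equation}
This current does not depend on the cell.

By (\ref{symbol}) and self-adjointness, $e^{-tL}$ is a strongly continuous
semigroup on every $H^k(\Gamma)$. For smooth initial data, a contraction
argument in $H^2$ gives a unique solution of (\ref{hh}), (\ref{im}) on some
interval $[0,t_0]$. The Moser estimates keep it in every $H^k$ on the same
interval. The solution is therefore continuous in $t$ with values in
$C^\infty$, and continuously differentiable between switching times.

In both theorems the two cells have the same capacitance, resistivities,
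reversal potentials and kinetics, and (K1)--(K3) hold. Their initial states
are smooth, but otherwise arbitrary and unrelated.

\begin{theorem}\label{th:in}
Let two cells $(\Omega_i,g^{(i)}_0,\dots,g^{(i)}_q)$, $i=1,2$, in an
isopotential bath receive the current (\ref{input}) at points
$x_i\in\Omega_i$. Assume one of the following:
\begin{itemize}
\item[(a)] $g_0^{(1)}$ and $g_0^{(2)}$ are the same constant;
\item[(b)] in both cells $g_1,\dots,g_q$ are positive everywhere.
\end{itemize}
If the recordings agree on some interval $(0,t_0]$, there is an isometry $T$
of $\R^3$ such that
\begin{equation}
T\Omega_1=\Omega_2,\qquad Tx_1=x_2,\qquad
g^{(2)}_l\circ T=g^{(1)}_l\quad(0\le l\le q). \label{concl}
\end{equation}
\end{theorem}

\begin{theorem}\label{th:out}
Let two cells, each in an unbounded bath of resistivity $r_E>0$ with
$r_E\ne r_L$, receive the current (\ref{input}) at points
$x_i\notin\overline\Omega_i$. Assume (a), and assume that the membranes and
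the channel densities are real analytic. If the recordings agree on some
interval $(0,t_0]$, then (\ref{concl}) holds for an isometry $T$ of $\R^3$.
\end{theorem}

The isometry, which may reverse orientation, cannot be removed because the
equations are invariant under it. Notice also that (\ref{input}) is an $L^1$
limit of finite pulse trains, and that the solution depends continuously on
$I\in L^1$ by Gronwall's inequality. So the conclusions also hold if the two
cells, each started from a fixed state, respond identically to all finite
trains of pulses of height $I_0$.

\section{General properties of the recording}\label{se:gen}

In this section and the next we assume the hypotheses of either theorem. We
treat the two cells as one system on the disjoint union
$\Gamma=\Gamma_1\sqcup\Gamma_2$, with $L$, $P$ and $g_l$ defined on each
component. For some $l\geq1$, the functions $P$ and $g_l$ are positive at a
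common point. In Theorem~\ref{th:in} this holds because $P>0$. In
Theorem~\ref{th:out}, $P$ is positive on a nonempty open set, and a nonzero
analytic density is positive on a dense subset of its membrane.

\subsection{Vector fields}

Let $\cE=C^\infty(\Gamma;\R^{1+d})$ be the space of states $z=(v,w)$. A vector
field is a map $Z:\cE\to\cE$ whose iterated directional derivatives exist and
are jointly continuous \cite{hamilton}. It acts on functions by
$Z\varphi=D\varphi[Z]$, and $[Z,Z']=DZ'[Z]-DZ[Z']$. We give vector fields the
topology of pointwise convergence of all $D^kZ(z)[z_1,\dots,z_k]\in\cE$,
$k\ge0$. By the Leibniz rule the bracket is separately continuous. Hence the
closure of a Lie algebra of vector fields is a Lie algebra.

A field is \emph{local} if $Z(z)(x)=\zeta(x,z(x))$ with $\zeta$ smooth. We
write it as $\zeta_0\partial_v+\sum_j\zeta_j\partial_j$, where
$\partial_j=\partial/\partial w_j$. Brackets of local fields are computed in
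$\R^{1+d}$, with $x$ as a parameter. Convergence of the coefficients in
$C^\infty$ on compact sets implies convergence of the fields.

The equations become $\dot z=X(z)+I(t)P\partial_v$, where
\[
X=-\Big(Lv+g_0(v-E_0)+\sum_{l=1}^qg_lM_l(v-E_l)\Big)\partial_v
+\sum_j\big(\alpha_j(v)-\sigma_j(v)w_j\big)\partial_j .
\]
Let $\cL$ be the closure of the Lie algebra generated by $X$ and
$P\partial_v$, and put
\[
\cA=\{a\in C^\infty(\Gamma):a\partial_v\in\cL\}.
\]
This is a closed subspace which contains $P$. Let $\cB$ be the closed unital
subalgebra of $C^\infty(\Gamma)$ generated by $\cA$. By polynomial
approximation, $\chi(b)\in\cB$ whenever $b\in\cB$ and $\chi\in C^\infty(\R)$.

\begin{lemma}\label{le:out}
For every $a\in\cA$ we have $\int_{\Gamma_1}Pa\,dA=\int_{\Gamma_2}Pa\,dA$.
\end{lemma}

\begin{proof}
Put $y(z)=\int_{\Gamma_1}Pv\,dA-\int_{\Gamma_2}Pv\,dA$. Since the recordings
agree, $y(z(t))$ is a constant multiple of $I(t)$. It is continuous and $I$
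has jumps, so $y(z(t))=0$ on $[0,t_0]$.

Write $X_0=X$, $X_1=X+I_0P\partial_v$, $u_1=I/I_0$ and $u_0=1-u_1$. For a
smooth function $\varphi$ on $\cE$,
\begin{equation}
\varphi(z(t))=\varphi(z(0))+\sum_{i=0}^1\int_0^tu_i(s)\,(X_i\varphi)(z(s))\,ds.
\label{chain}
\end{equation}
For $\omega\in\{0,1\}^n$ let $y_\omega=X_{\omega_1}\cdots X_{\omega_n}y$ and
$c_\omega=y_\omega(z(0))$. We prove by induction on $n$ that $c_\omega=0$. The
case $n=0$ has just been shown. If the claim holds for shorter words,
iteration of (\ref{chain}) gives
\[
0=\sum_{|\omega|=n}\int_{0<s_1<\dots<s_n<t}
u_{\omega_1}(s_1)\cdots u_{\omega_n}(s_n)\,y_\omega(z(s_1))\,ds .
\]
Fix a word $\omega^*$ of length $n$ and positive rationals
$\ell_1,\dots,\ell_n$ with sum one. Let $J$ take the values
$\omega^*_1,\dots,\omega^*_n$ on consecutive intervals of these lengths.
Divide the last identity by $t^n$, put $t=1/k!$, and let $k\to\infty$ through
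the indices with $J_k=J$. Since $u_1(s/k!)=J(s)$ for $1/(k+1)<s\le1$, we get
\[
\sum_{|\omega|=n}c_\omega\int_{0<s_1<\dots<s_n<1}
\prod_{i=1}^n\mathbf 1_{\{J(s_i)=\omega_i\}}\,ds=0 .
\]
The left side is a homogeneous polynomial of degree $n$ in the $\ell_i$, so it
vanishes identically. Its coefficient of $\ell_1\cdots\ell_n$ is
$c_{\omega^*}$, which completes the induction.

Every iterated bracket $Z$ of $X_0,X_1$ acts as a linear combination of words.
As $y$ is linear, $y(Z(z(0)))=(Zy)(z(0))=0$. This identity extends to $\cL$ by
linearity and continuity, and we take $Z=a\partial_v$.
\end{proof}

\subsection{Gating variables}

Let $\cB_0$ be the ideal of functions in $\cB$ whose support lies in
$\{P>0\}$. In Theorem~\ref{th:in} we simply have $\cB_0=\cB$. If $b\in\cB_0$,
there is $\phi\in C_c^\infty(0,\infty)$ with $\phi(P)=1$ on the support of
$b$. We write $\epsilon_b=\phi(P)$. Both $\epsilon_b$ and $b/P$ belong to
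$\cB_0$.

\begin{lemma}\label{le:gate}
If $b\in\cB_0$ and $\psi\in C^\infty(\R)$, then $b\,\psi(v)\partial_j\in\cL$
for every gate $j$.
\end{lemma}

\begin{proof}
The $v$-component of $X$ is affine in $v$. Thus $k\geq2$ brackets with
$P\partial_v$ give
\[
F_k=P^k\sum_j\big(\alpha_j^{(k)}(v)-\sigma_j^{(k)}(v)w_j\big)\partial_j\in\cL .
\]
Let $\cM=\{1,\dots,d\}\times\R^2$, with points $(j,p,v)$, and let
$\cM_+=\{p>0\}$. To $f\in C^\infty(\cM)$ we associate the field
$\hat f=\sum_jf(j,P,v)\partial_j$. The space $\cJ=\{f:\hat f\in\cL\}$ is
closed in $C^\infty(\cM)$. Put $\theta_k=p^k\sigma_j^{(k)}(v)$ and
$f_0=p^5(\beta_j''\alpha_j'''-\beta_j'''\alpha_j'')(v)$. Direct calculation
gives
\begin{equation}
[F_2,F_3]=\hat f_0,\qquad [F_k,\hat f]=\widehat{\theta_kf},\qquad
[P\partial_v,\hat f]=\widehat{p\,\partial_vf}. \label{gates}
\end{equation}
In particular $\cJ$ is stable under multiplication by the closed unital
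algebra $\mathcal T$ generated by the $\theta_k$, $k\ge2$.

We claim that $C_c^\infty(\cM_+)\subset\mathcal T$. The argument is that of
Nachbin's approximation theorem \cite{nachbin}. If all $\theta_k$ agree at
$(j,p,v)\in\cM_+$ and $(i,p',v')\in\cM$, then
$\sigma_i(v'+p'u)-\sigma_j(v+pu)$ is affine in $u$, by analyticity. By (K3)
the two points coincide. If a vector $c_1\partial_p+c_2\partial_v$ at
$(j,p,v)\in\cM_+$ annihilates all $\theta_k$, then
$(c_1u+c_2)\sigma_j'(v+pu)$ is affine in $u$. By (K2) the vector is zero.

Now take $\zeta\in\cM_+$ and a compact set $\mathcal K\subset\cM$. For large
$k$, the map $\Theta=(\theta_2,\dots,\theta_k)$ embeds an open neighbourhood
$W$ of $\zeta$. After increasing $k$, compactness gives
$\Theta(\zeta)\notin\Theta(\mathcal K\setminus W)$. Every smooth function
supported close enough to $\zeta$ therefore agrees on $\mathcal K$ with a
smooth function of $\Theta$, which belongs to $\mathcal T$. By a partition of
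unity, every element of $C_c^\infty(\cM_+)$ agrees on $\mathcal K$ with an
element of $\mathcal T$. Letting $\mathcal K$ exhaust $\cM$ proves the claim.

By (K2), the Wronskian in $f_0$ is analytic and not identically zero for any
$j$. So the functions $(p\partial_v)^nf_0\in\cJ$ have no common zero in
$\cM_+$. Another partition of unity gives $C_c^\infty(\cM_+)\subset\cJ$.
Since $\cJ$ is closed, $\phi(P)\psi(v)\partial_j\in\cL$ for all
$\phi\in C_c^\infty(0,\infty)$, $\psi\in C^\infty(\R)$ and $j$.

Finally, consider the functions $b$ such that
$b\,\phi(P)\psi(v)\partial_j\in\cL$ for all $\phi,\psi,j$. They form a closed
space which contains $1$. It is stable under multiplication by $a\in\cA$,
because
\[
[a\partial_v,\,b\,\phi(P)\psi(v)\partial_j]=ab\,\phi(P)\psi'(v)\partial_j .
\]
Hence it contains $\cB$. For $b\in\cB_0$ we choose $\phi(P)=\epsilon_b$.
\end{proof}

\subsection{An algebra on the membrane}

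\begin{lemma}\label{le:alg}
We have $g_l\cB_0\subset\cA$ for $1\le l\le q$. There is a nonnegative
function $\eta\in\cB_0$, not identically zero, such that
\begin{equation}
\eta\,\cB\subset\cA,\qquad \eta\,La\in\cB\quad\text{for all }a\in\cA .
\label{alg}
\end{equation}
Under hypothesis (b), also $g_0\in\cA$.
\end{lemma}

\begin{proof}
Let $b\in\cB_0$ and let $j$ be a gate of the channel $l$. Then
\[
[b\partial_j,X]=-b\,g_l(\partial_jM_l)(v-E_l)\partial_v-b\,\sigma_j(v)\partial_j ,
\]
and the last term is in $\cL$ by Lemma~\ref{le:gate}. Further brackets with
the fields $\epsilon_b\partial_i$ show that $b\,g_lQ\,(v-E_l)\partial_v\in\cL$
for every monomial $Q\neq M_l$ which divides $M_l$. Replace $b$ by $b/P$ and
take the bracket with $P\partial_v$. This gives the first of the following
inclusions, and hence the second:
\begin{equation}
b\,g_lQ\,\partial_v\in\cL,\qquad b\,g_lQ\,v\partial_v\in\cL. \label{div}
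\end{equation}
The choice $Q=1$ gives $g_l\cB_0\subset\cA$, and so $g_l\cB_0\subset\cB_0$. By
(K1) we can write $M_l=Q_1Q_2$ with two such divisors. Therefore
\begin{equation}
b\,g_l^2M_l\,\partial_v
=[\,b\,g_lQ_1\partial_v,\ \epsilon_b\,g_lQ_2\,v\partial_v\,]\in\cL. \label{sq}
\end{equation}

Choose a maximal nonempty set $S\subset\{1,\dots,q\}$ such that $P$ and all
$g_l$, $l\in S$, are positive at a common point. Put
\[
\eta=\phi(P)\prod_{l\in S}g_l,
\]
where $0\le\phi\in C_c^\infty(0,\infty)$ is chosen so that $\eta\not\equiv0$.
When $P>0$ everywhere, we take $\phi(P)=1$. For $l\in S$ we have
$\eta\in g_l\cB_0$, which proves $\eta\in\cB_0$ and $\eta\cB\subset\cA$. For
$l\notin S$, maximality gives $\eta g_l=0$. Thus $\eta g_l\in g_l^2\cB_0$ for
every $l\geq1$. Writing $C=\sum_{l\ge1}g_lM_l(w)$, we obtain from (\ref{sq})
\begin{equation}
\eta\,a\,C\,\partial_v\in\cL\qquad(a\in\cB). \label{cond}
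\end{equation}

Now let $a\in\cA$ and put $H=La+g_0a+aC$, a function of $x$ and $w$. The local
field
\[
Z=[a\partial_v,X]=-H\partial_v+a\sum_i\big(\alpha_i'(v)-\sigma_i'(v)w_i\big)\partial_i
\]
belongs to $\cL$. Take a gate $j$ of a channel $l\in S$. Then
\[
[\epsilon_\eta v\partial_j,Z]=\epsilon_\eta H\partial_j
-\epsilon_\eta a\,g_l(\partial_jM_l)\,v\partial_v
-\epsilon_\eta a\,v\sigma_j'(v)\partial_j .
\]
The last two terms lie in $\cL$ by (\ref{div}) and Lemma~\ref{le:gate}, so
$\epsilon_\eta H\partial_j\in\cL$. Also $\eta w_j\partial_v\in\cL$ by
(\ref{div}). Since $H$ does not depend on $v$,
\[
[\epsilon_\eta H\partial_j,\ \eta w_j\partial_v]=\eta H\partial_v\in\cL .
\]
Subtracting (\ref{cond}) gives $\eta(La+g_0a)\in\cA$.

Under (a) the function $g_0$ is constant on $\Gamma$, and (\ref{alg}) follows.
Under (b) we have $\eta>0$ everywhere, so $\cB=\eta\cB=\cA$. Taking $a=1$ and
using $L1=0$ gives $g_0\in\cA$, and (\ref{alg}) follows again.
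\end{proof}

\section{Local shape}\label{se:loc}

Write $x\sim x'$ if $b(x)=b(x')$ for all $b\in\cB$. This is a closed
equivalence relation on $\Gamma$. The open set $O=\{\eta>0\}$ is a union of
classes, and we put $O_i=O\cap\Gamma_i$.

\begin{lemma}\label{le:match}
Every point of $O_1$ is equivalent to a point of $O_2$, and conversely.
Suppose that $x\sim x'$ are any two points of $O$, that $b\in\cB$, and that
$b(x)$ is a regular value of $b$ on $\Gamma$. Then each of $|\nabla b|$,
$\mu_b$ and $k_b$ takes the same value at $x$ and $x'$.
\end{lemma}

\begin{proof}
Suppose that $x\in O_1$ is equivalent to no point of $\Gamma_2$. By
compactness there are finitely many $b_i\in\cB$ such that
$b_*=\sum_i(b_i-b_i(x))^2$ is positive on $\Gamma_2$. Choose a smooth
$\chi\ge0$ with $\chi(0)=1$ which vanishes on $b_*(\Gamma_2)$. Then
$a=\eta\chi(b_*)$ belongs to $\cA$. The function $Pa$ is nonnegative, positive
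at $x$ and zero on $\Gamma_2$, which contradicts Lemma~\ref{le:out}. The roles
of the cells can be exchanged.

For the second assertion put $c=\chi_1(\eta)\chi_2(b)$. Here
$\chi_1\in C_c^\infty(0,\infty)$ equals one near $\eta(x)$, while $\chi_2$
equals one near $b(x)$ and is supported in the regular values of $b$. The real
and imaginary parts of $ce^{i\lambda b}$ belong to $\eta\cB\subset\cA$. By
(\ref{alg}), the function $e^{-i\lambda b}L(ce^{i\lambda b})$ has the same
value at $x$ and $x'$. By (\ref{wkb}) and (\ref{symbol}), at both points it
equals
\[
\frac{\lambda|\nabla b|-\frac i2\mu_b}{r_L+r_E}
-\frac{r_L-r_E}{2(r_L+r_E)^2}\,k_b+O(\lambda^{-1}).
\]
We compare the leading terms, and then the real and imaginary parts of the
constant terms, using $r_L\ne r_E$.
\end{proof}

In particular both $O_1$ and $O_2$ are nonempty.

\begin{lemma}\label{le:local}
At least one of the following holds.
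\begin{itemize}
\item[(i)] There are an isometry $T$ of $\R^3$ and a nonempty open set
$U\subset O_1$ such that $TU\subset O_2$, $T$ carries outward normals on $U$
to outward normals, and $x\sim Tx$ for all $x\in U$.
\item[(ii)] Every function in $\cB$ is constant on $\Gamma$, and $P>0$.
\end{itemize}
\end{lemma}

We divide the proof according to the number of independent functions in $\cB$.
To obtain (i), it suffices to find a diffeomorphism $\varphi$ between
connected open subsets of $O_1$ and $O_2$ which preserves both fundamental
forms and satisfies $x\sim\varphi(x)$. By the uniqueness part of Bonnet's
theorem \cite{docarmo}, such a map is the restriction of an isometry which
matches the normals.

\subsection{Two independent functions}

Suppose that $da\wedge db\ne0$ at a point of $O$ for some $a,b\in\cB$. By
symmetry we may take this point in $O_1$. Near it, $F=(a,b):\Gamma\to\R^2$ is
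a local diffeomorphism. By Sard's theorem we can move the point slightly, so
that its images under $F$, $a$, $b$ and $a+b$ are regular values of these maps
on $\Gamma$. The same is then true at all points over a small disc
$W\subset\R^2$. Since $\Gamma$ is compact, we can also arrange that
$F^{-1}(W)$ is a finite union of sheets, each mapped diffeomorphically onto
$W$, with one sheet $U$ contained in $O_1$.

Let $\varphi_1,\dots,\varphi_n$ map $U$ onto the sheets in $\Gamma_2$, with
$F\circ\varphi_i=F$. By Lemma~\ref{le:match}, the relatively closed sets
$\{x\in U:x\sim\varphi_i(x)\}$ cover $U$, so one of them has interior. After
shrinking $U$ we have a single map $\varphi$ with $x\sim\varphi(x)$ on $U$.

Again by Lemma~\ref{le:match}, $\varphi$ preserves the lengths of $da$, $db$
and $da+db$. Thus it preserves the first fundamental form. It also preserves
the level curves of $a$, $b$ and $a+b$, together with their normal curvatures.
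These curves have three distinct directions at each point, and a quadratic
form on a plane is determined by its values in three directions. Hence
$\varphi$ preserves $\II$, and (i) holds.

\subsection{One independent function}

Now suppose that $da\wedge db=0$ on $O$ for all $a,b\in\cB$, but that some
$a\in\eta\cB$ is nonconstant on one membrane, say $\Gamma_1$. In this case
Lemma~\ref{le:match} supplies only one of the three components of $\II$. We
recover the other two from the fact that the level curves are closed.

Choose an open interval $W\subset a(\Gamma_1)$ of nonzero regular values of
$a$. Then $a^{-1}(W)\subset O$ is a finite union of annuli $W\times S^1$, on
which $a$ is the first coordinate. Every $b\in\cB$ is constant on each closed
level curve in these annuli. Fix an annulus in $\Gamma_1$. By the covering
argument used above, after shrinking $W$ there is an annulus in $\Gamma_2$
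whose level curves are equivalent to the corresponding curves of the first
one. By Lemma~\ref{le:match}, $|\nabla a|$, $\mu_a$ and $k_a$ are functions of
$a$ alone, and they are the same functions on both annuli.

Define $r$ on both annuli as the same function of $a$, with
$dr=da/|\nabla a|$. Let $\theta$ be arc length on the level curve $r=r_0$,
extended to be constant along the flow of $\nabla r$. On both annuli the first
fundamental form is
\[
dr^2+\rho(r)^2d\theta^2,\qquad \rho'/\rho=\mu(r):=\mu_a,\qquad\rho(r_0)=1 .
\]
Let $k_{11},k_{12},k_{22}$ be the components of $\II$ in the frame
$e_1=\partial_r$, $e_2=\rho^{-1}\partial_\theta$. The component $k_{22}=k_a$
is the same function of $r$ on both annuli. The Gauss equation and one of the
Codazzi equations read
\begin{equation}
k_{11}k_{22}-k_{12}^2=-\mu'-\mu^2,\qquad
\rho^{-1}\partial_\theta k_{12}=k_{22}'+\mu\,(k_{22}-k_{11}). \label{gc}
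\end{equation}

Fix $r$. If $k_{22}(r)=0$, the first equation shows that $k_{12}$ is constant
in $\theta$. If $k_{22}(r)\ne0$, eliminating $k_{11}$ gives an autonomous
scalar differential equation for $k_{12}$ as a function of $\theta$. A
periodic solution of such an equation is constant. So in either case the
coefficients of the frame equations
\[
\dot e_1=\mu e_2-k_{12}\nu,\qquad
\dot e_2=-\mu e_1-k_{22}\nu,\qquad
\dot\nu=k_{12}e_1+k_{22}e_2
\]
are constant along the level curve, where the dot denotes differentiation by
arc length. It follows that the vector $-k_{22}e_1+k_{12}e_2+\mu\nu$ is
constant along the curve. Its scalar product with the tangent $e_2$ is
$k_{12}$. The tangent of a closed curve has integral zero, and therefore
$k_{12}=0$.

Moreover, $\mu$ and $k_{22}$ cannot both vanish, for then the closed curve
would have a constant tangent. The equations (\ref{gc}) now give
\[
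k_{11}=\frac{\mu k_{22}'-\mu'k_{22}}{\mu^2+k_{22}^2},
\]
which is the same function on both annuli. The map which matches the
coordinates $(r,\theta)$ on small patches preserves both fundamental forms and
sends each point to an equivalent one. Hence (i) holds.

\subsection{Constant functions}

In the remaining case, every function in $\eta\cB$ is constant on each
$\Gamma_i$. Then $\eta$ is a positive constant on each membrane, so
$O=\Gamma$, $P>0$, and every $b\in\cB$ is constant on each membrane. The two
constants agree by Lemma~\ref{le:match}. This is (ii), and
Lemma~\ref{le:local} is proved. \qed

\section{Global shape}\label{se:glob}

\subsection{Intracellular electrode}

We now prove Theorem~\ref{th:in}. Here $\cB_0=\cB$, so $g_1,\dots,g_q\in\cA$
by Lemma~\ref{le:alg}. The leak is either the same constant in both cells or
belongs to $\cA$ as well.

Suppose first that (ii) holds. For either cell, let $R_-$ and $R_+$ be the
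least and greatest distances from the electrode to the membrane. Compare its
Green function with those of the balls of radii $R_\pm$ about the electrode.
The maximum principle gives $P\ge1/(4\pi R_-^2)$ at a nearest point and
$P\le1/(4\pi R_+^2)$ at a farthest point. Since $P$ is constant,
$R_-=R_+=(4\pi P)^{-1/2}$. So the cells are balls of the same radius centred
at their electrodes, with the same constant conductances. This is
(\ref{concl}).

Now suppose that (i) holds, and move the second cell by $T^{-1}$. The
membranes then share the open piece $U$, and the two domains lie on the same
side of it. We use the classical argument which determines a boundary from one
pair of Cauchy data. The Green functions $G_1,G_2$ vanish on $U$. They have
the same normal derivative there, because $P\in\cB$. By unique continuation,
$G_1=G_2$ away from the poles on a component $\Omega_*$ of
$\Omega_1\cap\Omega_2$ adjacent to $U$.

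If $\partial\Omega_*$ contained a point $x\in\Omega_1$, this point would lie
on $\Gamma_2$. On approaching it from $\Omega_*$, the function $G_2$ would
tend to zero while $G_1$ would tend to a value in $(0,\infty]$. This is
impossible. Since $\Omega_1$ is connected, $\Omega_*=\Omega_1$, and in the
same way $\Omega_*=\Omega_2$. The equal Green functions have the same pole, so
$x_1=x_2$.

Finally, let $a\in\cA$, and regard its two components $a_1,a_2$ as functions
on the common membrane. By (\ref{alg}) and (i), both $a_1-a_2$ and
$\Lambda(a_1-a_2)$ vanish on $U$. The harmonic extension of $a_1-a_2$ has zero
Cauchy data on $U$, so $a_1=a_2$ everywhere. Applying this to the conductances
proves Theorem~\ref{th:in}. \qed

\subsection{Extracellular electrode}

In Theorem~\ref{th:out} the function $P$ has mean zero, so (ii) cannot hold.
Move the second cell by the inverse of the isometry in (i). The membranes are
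now compact connected analytic surfaces with an open piece $U$ in common, so
they coincide. Since $\eta$, $\eta g_l$ and $P$ belong to $\cB$, the densities
and the functions $P$ of the two cells agree on $U$. The densities are
analytic, so they agree everywhere.

The function $P$ is analytic too. By (\ref{im}), it is the current through the
membrane when $v=0$ and $I=1$. Near the membrane, the corresponding potential
solves a homogeneous elliptic transmission problem with an analytic interface.
Flattening the interface and reflecting one side onto the other gives an
analytic elliptic boundary value problem, whose solutions are analytic up to
the boundary (\cite{morrey}, Chap.~6). Thus the two functions $P$ agree
everywhere. We showed in Section~\ref{se:eq} that $P$ determines the position
of the electrode. This proves Theorem~\ref{th:out}. \qed

\section{Circular cross-section}\label{se:circ}

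We return to the cables of \cite{lr}. Let $\vec\gamma$ be a smooth embedded
curve with curvature $\kappa>0$, torsion $\tau$, normal $\hat N$ and binormal
$\hat B$. For small $R_0$ consider the tube
\[
\vec\Sigma(\theta,s)=\vec\gamma(s)+R_0\cos\theta\,\hat N(s)
+R_0\sin\theta\,\hat B(s).
\]
On this tube $a(s)=\pi R_0^2$ and $p(s)=2\pi R_0$. Hence the equation
(\ref{cable}) is the same for all curves of a given length, whether the
membrane is passive or active.

We call a cell a \emph{cable of radius $R_0$ about $\vec\gamma$} if the
greatest distance from a point of $\Omega$ to the membrane is $R_0$, and this
distance is attained exactly on $\vec\gamma$. The tube above bounds such a
cell when the curve is closed. For an arc, we seal the ends with smooth
tapering caps which enclose the balls of radius $R_0$ about the end points. An
isometry between two such cells preserves $R_0$ and maps one curve onto the
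other. We obtain the following result.

\begin{corollary}
Suppose that two cables of constant radius satisfy the hypotheses of
Theorem~\ref{th:in} and give the same recording. Then their radii are equal
and their central curves are congruent. In particular $\kappa(s)$ and
$\tau(s)$ agree, up to the origin and direction of $s$ and an overall sign of
$\tau$.
\end{corollary}

So the absence of curvature and torsion from (\ref{cable}) is a property of
the one-dimensional approximation. In the three-dimensional active model, any
deformation of the central curve other than an isometry changes the recording.

\section{Summary}\label{se:sum}

We studied how much of the geometry of an excitable cell is contained in the
voltage at one electrode, when the kinetics and the passive constants are
known. In an isopotential bath, one intracellular recording determines a
smooth cell with connected membrane, the position of the electrode and the
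channel densities, up to an isometry. Only a patch of the membrane has to be
excitable. When every channel is present everywhere, the leak may be unknown
and nonuniform. For analytic cells with a known uniform leak, one
extracellular recording gives the same uniqueness, provided that the bath and
the cytoplasm have different resistivities.

These are uniqueness theorems. The proof uses infinitely many coefficients of
the short-time response and then unique continuation, so we expect
reconstruction from noisy data to be severely ill conditioned. There is
therefore no conflict with the accuracy of cable theory for thin fibres. We
have not treated entirely passive cells, unknown kinetics, nonanalytic cells
in a conducting bath, or the case $r_E=r_L$, in which the curvature term of
(\ref{symbol}) vanishes.

\end{document}
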